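\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\newtheorem{formulation}{Formulation}
\newtheorem{applemma}{Lemma}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Total Preference Cycles under Impartial Culture:\\ An Inverse Form of Arrow's Impossibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

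\begin{document}
\maketitle

\begin{abstract}
By Arrow's Impossibility Theorem, a non-dictatorial social welfare function satisfying Unanimity and Independence of Irrelevant Alternatives (IIA) produces a preference cycle at some profile. Livson and Prokopenko showed that the cycle can be taken to be total, i.e., to pass through all $m$ alternatives. We study when total cycles are the typical outcome. Ballots are independent, uniformly random strict orders, and aggregates may contain indifference. Assume IIA and that every strict pairwise outcome has probability at least $\delta$. Let $K$ be the largest number of alternatives on which the aggregate follows one individual's ballot, or its reverse, with error probability at most $\tau$ on each pair. We prove that, for every $\eta>0$, the aggregate fails to be a total cycle with probability at most $C(m^{-1/3}+\sqrt{K/m})^{1-\eta}$. The constant $C$ depends on $\delta,\tau,\eta>0$ but not on the number of individuals. Neither neutrality nor monotonicity is assumed, and the exponents $1/3$ and $1/2$ are optimal. For a fixed number of individuals, and assuming Unanimity and IIA, we also give a necessary and sufficient condition for total cycles to have probability tending to one.
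\end{abstract}

\section{Introduction}

Arrow's Impossibility Theorem~\cite{arrow} shows that Condorcet's Paradox is not peculiar to majority voting. On three or more alternatives, any social welfare function satisfying Unrestricted Domain, Unanimity, Independence of Irrelevant Alternatives (IIA) and Non-Dictatorship aggregates some profile to a relation containing a preference cycle. A short cycle may do little harm, since there can still be a clear winner. Livson and Prokopenko~\cite{lp} therefore strengthened the conclusion to a \emph{total} preference cycle, which passes through every alternative and leaves no winner, no loser and no division into better and worse alternatives.

Their theorem supplies one profile. With $m$ alternatives and $N$ individuals there are $(m!)^N$ strict profiles, so a well-designed social welfare function might still return useful ranking information most of the time. Majority voting fails to do so when $m$ is large~\cite{bell,bl}. However, Arrow's conditions allow a different rule, not necessarily monotone, on every pair of alternatives. We show that this freedom helps only if it is used to build a large dictatorship.

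\begin{formulation}\label{form}
For every $N$ and $p>0$ there is $c>0$ with the following property. If a social welfare function on $N$ individuals and $m$ alternatives satisfies Unrestricted Domain, Unanimity and IIA, and avoids a total preference cycle at a fraction at least $p$ of the strict profiles, then one individual dictates the ranking of a fixed set of at least $cm$ alternatives at every strict profile.
\end{formulation}

We call this an inverse form of Arrow's Impossibility Theorem because it recovers structure from a very weak hypothesis. The quantitative Arrow theorems of Kalai, Mossel and Keller~\cite{kalai,mossel,keller} assume full transitivity at nearly all profiles. Formulation~\ref{form} assumes only that some ranking information survives at, say, one profile in a hundred.

Our main result (Theorem~\ref{thm:main}) is a version of Formulation~\ref{form} with optimal exponents and with constants independent of $N$. As in~\cite{mossel}, Unanimity is replaced by a lower bound on the probability of each strict pairwise outcome, and dictators may be approximate or inverse. If $K$ is the size of the largest set of alternatives with such a dictator, then a uniformly random strict profile fails to aggregate to a total preference cycle with probability at most
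\[
C\left(m^{-1/3}+\sqrt{K/m}\right)^{1-\eta}
\]
for any $\eta>0$. Examples on three individuals show that both terms are needed (Proposition~\ref{prop:sharp}).

We then use this bound to characterise, for fixed $N$, the sequences of social welfare functions satisfying Unanimity and IIA for which total preference cycles have probability tending to one (Theorem~\ref{thm:iff}). In that setting, if Condorcet winners and Condorcet losers become improbable, then so does every division of the alternatives into a better and a worse part.

\section{Background}

\subsection{Arrow's Impossibility Theorem and Total Preference Cycles}

Let $\A$ be a set of $m\ge3$ alternatives. A \term{profile} lists a weak order on $\A$ for each of $N$ individuals, and it is \term{strict} if no individual is ever indifferent. Following~\cite{lp}, a \term{social welfare function} $w$ sends profiles to complete, possibly intransitive, relations $\succeq$ on $\A$. We read $a\succeq b$ as ``$a$ is weakly preferred to $b$ in the aggregate'', and write $\succ$ and $\sim$ for the strict and symmetric parts.

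\begin{definition}
A social welfare function satisfies:
\begin{itemize}
\item \textbf{Unrestricted Domain} if it is defined at every profile.
\item \textbf{IIA} if the aggregate comparison of $a$ and $b$ is determined by the individual comparisons of $a$ and $b$.
\item \textbf{Unanimity} if $a\succ b$ whenever everyone strictly prefers $a$ to $b$.
\end{itemize}
\end{definition}

Every social welfare function below is assumed to satisfy Unrestricted Domain and IIA. Only its values at strict profiles will matter.

\begin{definition}
A complete relation is a \term{total preference cycle} if the alternatives can be listed so that $a_1\succeq a_2\succeq\dots\succeq a_m\succeq a_1$, with at least one of these comparisons strict.
\end{definition}

Livson and Prokopenko~\cite[Theorem 4.3.2]{lp} show that Unanimity and Non-Dictatorship force a total preference cycle at some profile. Their result motivates our question, but our proofs do not use it. Related existence results for narrower classes of rules are due to McKelvey~\cite{mckelvey} for spatial preferences, and to Kalai~\cite{kalai2} for neutral monotone rules in which every individual has little power.

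\subsection{Condorcet's Paradox with Many Alternatives}

Under \term{impartial culture}, the $N$ ballots are independent and uniformly random strict orders. All probabilities concerning aggregates refer to this distribution. A \term{Condorcet winner} is an alternative $a$ with $a\succ b$ for all $b\ne a$, and a \term{Condorcet loser} is defined dually.

For majority voting in a large electorate, Bell~\cite{bell} proved that a total preference cycle has probability tending to one as $m$ grows. For majority voting among a fixed number $2\ell-1\ge3$ of individuals, Sauermann~\cite{sauermann}, extending May~\cite{may}, showed that a Condorcet winner has probability of order $m^{-(\ell-1)/\ell}$. Berchenko and Liu~\cite{bl} recently proved that the absence of a total preference cycle has probability of the same order.

These results are specific to majority voting, for which the last two are more precise than our bound. Their slowest rate is the $m^{-1/2}$ of Condorcet's three voters. We will see that other rules, with no dictator on any pair, achieve the slower rate $m^{-1/3}$.

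\subsection{Mossel's Approach}

We use the following result, which is the case of three alternatives in~\cite[Theorems 1.2 and 1.3]{mossel}.

\begin{theorem}[Mossel]\label{thm:mossel}
For every $\varepsilon>0$ there is $\delta'>0$, independent of the number of individuals, with the following property. Suppose that an IIA rule on three alternatives, with strict ballots and no indifference in its aggregates, is intransitive with probability less than $\delta'$. Then it differs with probability less than $\varepsilon$ from an IIA rule that either copies one ballot, reverses one ballot, or is constant on some pair.
\end{theorem}

Friedgut, Kalai, Keller and Nisan~\cite[Section 6.2]{fkkn} give a lower bound on the probability that there is no Condorcet winner for more alternatives. Their argument relies on neutrality, i.e., on the same rule being used for every pair.

\section{Framework}

\subsection{Dominant Sets and Preference Cycles}

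\begin{definition}
A non-empty proper subset $S\subset\A$ is \term{dominant} if $a\succ b$ for all $a\in S$ and $b\notin S$.
\end{definition}

A total preference cycle has no dominant set. The converse is Camion's theorem~\cite{camion}, adapted to allow indifference (see Appendix~\ref{app}).

\begin{lemma}\label{lem:camion}
A complete relation with no dominant set and at least one strict comparison is a total preference cycle.
\end{lemma}

\subsection{Profiles}

As in~\cite{sauermann,bl}, we generate a random profile by giving each alternative $a$ an independent uniform \term{position} $U_a\in[0,1]^N$. Individual $i$ ranks $b$ above $a$ when $U_{b,i}<U_{a,i}$. Define $x^{ba}\in\{\pm1\}^N$ by setting $x^{ba}_i=1$ exactly when this happens. Given $U_a=u$, the vectors $x^{ba}$ for $b\ne a$ are independent. Each has the product law $\mu_u$ under which coordinate $i$ equals $1$ with probability $u_i$.

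\begin{definition}
Let $\mu$ be the uniform measure on $\{\pm1\}^n$. For a function $f$ on $\{\pm1\}^n$ and $u\in[0,1]^n$, put $Tf(u)=\E_{\mu_u}f$. A \term{density} is a function $\rho\ge0$ with $\E_\mu\rho=1$. Its \term{marginals} are the numbers $\rho[i,\sigma]=\E_\mu[\rho\,\one_{x_i=\sigma}]$ for $\sigma=\pm1$.
\end{definition}

The following inequality lets us treat small dominant sets uniformly in $N$.

\begin{proposition}\label{prop:moment}
For every $\eta\in(0,1)$ there is $C_\eta$, independent of $n$, with the following property. Let $\rho_1,\dots,\rho_r$ be densities on $\{\pm1\}^n$ bounded by $M$, and let $s_1,\dots,s_r>0$ satisfy
\begin{equation}\label{eq:marginal}
\sum_j s_j\,\rho_j[i,\sigma]\le1-\eta\qquad\text{for all $i$ and $\sigma$}.
\end{equation}
Then $\int_{[0,1]^n}\prod_j (T\rho_j(u))^{-s_j}\,du\le M^{C_\eta}$.
\end{proposition}

For a single density, every exponent $s<1$ is allowed. This case is a reverse hypercontractive estimate in the spirit of Borell~\cite{borell}. Balanced marginals allow larger exponents. In particular, marginals in $[1/3,2/3]$, as in Condorcet's profile, allow every $s<3/2$.

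Improvements of this kind under centring or symmetry are known in Gaussian space~\cite{fathi,nt}. The proof in Appendix~\ref{app} adapts the time-reversal idea of Courtade, Fathi and Mikulincer~\cite{cfm}.

\subsection{Social Welfare Functions}

By IIA, for each ordered pair there is a set $F_{ba}\subseteq\{\pm1\}^N$ such that $b\succeq a$ exactly when $x^{ba}\in F_{ba}$. Completeness says that
\begin{equation}\label{eq:complete}
x\in F_{ba}\quad\text{or}\quad -x\in F_{ab}\qquad\text{for every }x.
\end{equation}
We abbreviate $T_{ba}(u)=T\one_{F_{ba}}(u)=\P(b\succeq a\mid U_a=u)$.

A \term{signed individual} is a pair $(i,\sigma)$ with $\sigma=\pm1$. Its ballot is that of $i$, reversed when $\sigma=-1$. The probability that this ballot ranks $a$ above $b$ while $b\succeq a$ is
\[
\err_{i\sigma}(a,b)=\mu\big(F_{ba}\cap\{x:\sigma x_i=-1\}\big).
\]

\begin{definition}
Let $w$ be a social welfare function and $\delta,\tau>0$.
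\begin{itemize}
\item $w$ satisfies \term{$\delta$-Non-Imposition} if $\P(a\succ b)\ge\delta$ for all $a\ne b$.
\item A set $B\subseteq\A$ is \term{$\tau$-dictated} if there is a signed individual $(i,\sigma)$ such that $\err_{i\sigma}(a,b)+\err_{i\sigma}(b,a)\le\tau$ for all distinct $a,b\in B$.
\item $K_\tau(w)\ge1$ is the largest size of a $\tau$-dictated set.
\item $p(w)$ is the probability that the aggregate is not a total preference cycle.
\end{itemize}
\end{definition}

Inverse dictators appear because Unanimity is not assumed, as in Wilson's theorem~\cite{wilson}. Some form of non-imposition is needed to exclude rules that return a fixed ranking.

\begin{note}\label{note:fixed}
Unanimity implies $2^{-N}$-Non-Imposition. Moreover, if Unanimity holds and $\tau<2^{-N}$, a set is $\tau$-dictated exactly when the aggregate on it copies one individual's ballot at every strict profile. We then call the set \term{dictated} and write $K(w)$ for $K_\tau(w)$.
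\end{note}

\section{Results}

\subsection{Properties of Social Welfare Functions}\label{sec:properties}

In this section, $w$ satisfies $\delta$-Non-Imposition, and we fix
\begin{equation}\label{eq:parameters}
0<\tau\le\min\{\delta,1/8\},\qquad \xi=\tau/8,\qquad 0<\eta\le1/6.
\end{equation}
Constants $C,c>0$ depend only on these parameters and may change from line to line.

We first show that any large set contains many alternatives of one of two kinds. We then bound how easily an alternative of either kind can belong to a dominant set.

\begin{definition}
Let $v\in\mathbb R^N$ with $\|v\|_1\le1$. An alternative $b\neq a$ \term{escapes $v$ at $a$} if
\[
\mu\big(F_{ba}\cap\{x:\langle v,x\rangle\le1/3\}\big)\ge\xi.
\]
For a signed unit vector $v=\sigma\mathbf e_i$, this means $\err_{i\sigma}(a,b)\ge\xi$. We say that $a$ is:
\begin{itemize}
\item \term{$k$-balanced} if, for every such $v$, more than $k/20$ alternatives escape $v$ at $a$.
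\item \term{$k$-led} by $(i,\sigma)$ if $\err_{i\sigma}(a,b)\ge\xi$ for at most $k/20$ alternatives $b$, and $\err_{i\sigma}(b,a)<\xi$ for at least $k/4$ alternatives $b$.
\end{itemize}
When $a$ is led by $(i,\sigma)$, we call $b$ a \term{threat} to $a$ if $\err_{i\sigma}(a,b)>\tau/2$.
\end{definition}

\begin{lemma}\label{lem:structure}
Every set $B$ of $k\ge40$ alternatives contains at least $k/4$ alternatives that are either all $k$-balanced, or all $k$-led by the same signed individual.
\end{lemma}

\begin{proof}
We begin with an elementary fact:
\begin{equation}\label{eq:merge}
\|v\|_1\le1\text{ and }\|v\|_\infty\le1/3\quad\Longrightarrow\quad\mu\big(|\langle v,x\rangle|\le1/3\big)\ge1/16.
\end{equation}
Merge the coordinates into groups of $\ell^1$-mass at most $1/3$ for as long as possible. At most five groups remain, because any two have total mass above $1/3$. For any $x$, we can negate some groups so that the running sum of their contributions stays in $[-1/3,1/3]$. Negating the complementary groups also works. So at least two of at most $32$ measure-preserving maps send $x$ into the event, which proves~\eqref{eq:merge}.

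Let $B_0$ be the set of members of $B$ that are not $k$-balanced. We may assume $|B_0|>3k/4$. For each $a\in B_0$, choose $v_a$ that at most $k/20$ alternatives escape at $a$. If $\sigma v_{a,i}>1/3$ for some $(i,\sigma)$, then $\sigma x_i=-1$ implies $\langle v_a,x\rangle\le1/3$, so we may replace $v_a$ by $\sigma\mathbf e_i$. Thus each $v_a$ is a signed unit vector or has $\|v_a\|_\infty\le1/3$. Draw an arrow $a\to b$ when $b$ escapes $v_a$ at $a$.

Suppose that distinct $a,b\in B_0$ have no arrow between them. By~\eqref{eq:complete},
\begin{equation}\label{eq:pair}
\mu\big(\langle v_a,x\rangle\le1/3,\ \langle v_b,x\rangle\ge-1/3\big)<2\xi.
\end{equation}
If $|\langle v_a,x\rangle|\le1/3$, then $x$ or $-x$ lies in this event. Hence $\mu(|\langle v_a,x\rangle|\le1/3)<4\xi\le1/16$, and by~\eqref{eq:merge}, $v_a$ is a signed unit vector. So is $v_b$, by symmetry. They are equal, since otherwise the event in~\eqref{eq:pair} has measure at least $1/4$.

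There are at most $|B_0|k/20$ arrows, so some member of $B_0$ is joined to at most $k/10$ other members. Together with the members not joined to it, it forms a set $B_1$ of size $n>0.65k$ on which $v_a$ is one fixed vector $\sigma\mathbf e_i$. At most $k/10$ members of $B_1$ receive $n/2$ or more arrows from $B_1$. Every other member $a$ has $\err_{i\sigma}(b,a)<\xi$ for at least $n/2-1\ge k/4$ alternatives $b$, and so is $k$-led by $(i,\sigma)$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $S\subset\A$ have size $t\le m/2$, let $a\in S$, and put $G_a=\frac1{2t}\sum_{b\notin S}T_{ba}$. The following bounds hold for integrals over $[0,1]^N$, where in (2)--(4) we assume $40t\le k\le m$.
\begin{enumerate}
\item[(1)] In all cases, $\int e^{-G_a}\le C(t/m)^{1-\eta}$.
\item[(2)] If $a$ is $k$-balanced, then $\int e^{-G_a}\le C(t/k)^{3(1-\eta)/2}$.
\item[(3)] If $a$ is $k$-led, then $\int e^{-G_a}\le C(t/k)(k/m)^{1-\eta}$.
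\item[(4)] If $a$ is $k$-led and $W$ is a set of $D\ge1$ threats to $a$, then
\[
\int\exp\Big(-G_a-\frac12\sum_{b\in W}T_{ba}\Big)\le C(t/k)D^{-(1-\eta)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use $e^{-y}\le y^{-s}$, which holds for $y>0$ and $0\le s\le2$.

\medskip\noindent(1) Let $\rho$ be the average of $\one_{F_{ba}}/\mu(F_{ba})$ over $b\notin S$. Then $\rho\le1/\delta$ and $G_a\ge c(m/t)T\rho$. Apply Proposition~\ref{prop:moment} with $s=1-\eta$.

\medskip\noindent(2) Consider the compact convex set of densities satisfying
\[
\rho\le\frac1\xi\qquad\text{and}\qquad\rho\le\frac{40}{k\xi}\sum_{b\notin S}\one_{F_{ba}}.
\]
For each $v$ with $\|v\|_1\le1$, at least $k/20-t\ge k/40$ alternatives $b\notin S$ escape $v$ at $a$. Average the normalised indicators of $F_{ba}\cap\{\langle v,x\rangle\le1/3\}$ over these $b$. The result belongs to our convex set and has $\langle v,\E_\mu[\rho x]\rangle\le1/3$. By the minimax theorem, a single $\rho$ in the set has $\|\E_\mu[\rho x]\|_\infty\le1/3$. Its marginals are at most $2/3$, and $G_a\ge c(k/t)T\rho$. Apply Proposition~\ref{prop:moment} with $s=3(1-\eta)/2$.

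\medskip\noindent(3) Let $a$ be led by $(i,\sigma)$. After reversing ballot $i$ if necessary, we may assume $\sigma=1$, and we omit the subscript on $\err$. Write $\theta=u_i$, and let $F^\pm_{ba}\subseteq\{\pm1\}^{N-1}$ be the sections of $F_{ba}$ at $x_i=\pm1$. Then
\[
T_{ba}=\theta\,T\one_{F^+_{ba}}+(1-\theta)\,T\one_{F^-_{ba}},
\]
where $T$ on the right acts in the remaining $N-1$ coordinates.

At least $k/4-t\ge k/5$ alternatives $b\notin S$ have $\err(b,a)<\xi$. For these, \eqref{eq:complete} gives $\mu(F^+_{ba})\ge1-2\xi$. Let $g$ be the average of their indicators $\one_{F^+_{ba}}$. Then $0\le g\le1$, $\E_\mu g\ge1-2\xi$ and
\begin{equation}\label{eq:g}
G_a\ge\frac{k}{10t}\,\theta\,Tg.
\end{equation}
The function $g(x)g(-x)$ has mean at least $1-4\xi\ge1/2$. Normalising it gives a density $\rho_0\le2g$ whose marginals all equal $1/2$.

Also, at least $m-t-k/20\ge m/2$ alternatives $b\notin S$ have $\err(a,b)<\xi$. For these, $\mu(F^+_{ba})\ge2(\delta-\xi)\ge\delta$. Averaging their normalised indicators gives a density $\rho_1\le1/\delta$ with $G_a\ge c(m/t)\theta\,T\rho_1$. Take a weighted geometric mean of this bound and~\eqref{eq:g}, and integrate over $\theta$:
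\[
\int e^{-G_a}\le C\,t\,k^{-\eta}m^{-(1-\eta)}\int (T\rho_0)^{-\eta}(T\rho_1)^{-(1-\eta)}.
\]
The left side of~\eqref{eq:marginal} is at most $\eta/2+1-\eta=1-\eta/2$, so the last integral is at most $C$.

\medskip\noindent(4) Keep the notation of (3), and let $f$ be the average of $\one_{F^-_{ba}}$ over $b\in W$. Then $\E_\mu f\ge\tau$, so $f(x)g(-x)$ has mean at least $\tau-2\xi\ge\tau/2$. Normalise it to a density $\rho_2$ and put $\rho_3(x)=\rho_2(-x)$. We have $\rho_2\le2f/\tau$ and $\rho_3\le2g/\tau$, and corresponding marginals of $\rho_2$ and $\rho_3$ sum to $1$.

Put $y=kTg/(10t)$ and $z=D\,Tf/2$. The integrand in (4) is at most $e^{-\theta y-(1-\theta)z}$. Splitting at $\theta=1/2$ gives
\[
\int_0^1e^{-\theta y-(1-\theta)z}\,d\theta\le\frac{e^{-z/2}}y+e^{-y/2}\min\{1,1/z\}\le4y^{-1}z^{-(1-\eta)}.
\]
Hence the integral in (4) is at most
\[
C(t/k)D^{-(1-\eta)}\int(T\rho_0)^{-\eta}(T\rho_3)^{-(1-\eta)}(T\rho_2)^{-(1-\eta)}.
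\]
Here the left side of~\eqref{eq:marginal} equals $1-\eta/2$, and Proposition~\ref{prop:moment} applies once more.
\end{proof}

\subsection{An Inverse Form of Arrow's Impossibility Theorem}

\begin{theorem}\label{thm:main}
For all $\delta,\tau,\eta\in(0,1)$ there is $C=C(\delta,\tau,\eta)$ with the following property. Let $w$ be a social welfare function on $m\ge3$ alternatives and any number of individuals that satisfies IIA and $\delta$-Non-Imposition. Then, under impartial culture,
\[
p(w)\le C\left(m^{-1/3}+\sqrt{K_\tau(w)/m}\right)^{1-\eta}.
\]
\end{theorem}

Decreasing $\tau$ or $\eta$ only strengthens the statement, so we keep assumption~\eqref{eq:parameters} and write $K=K_\tau(w)$. We treat small dominant sets first, and then those of intermediate size.

\begin{proposition}\label{prop:small}
For $1\le t\le m/2$, the probability that there is a dominant set of size $t$ is at most $q_t^{\,t}$, where
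\[
q_t=C\left((t/m)^{1/3}+\sqrt{K/m}\right)^{1-3\eta}.
\]
\end{proposition}

\begin{proof}
Let $D=\lfloor\min\{(m/t)^{1/3},(m/K)^{1/2}\}\rfloor\ge1$, so that $t/m\le D^{-3}$ and $K/m\le D^{-2}$. It suffices to prove the bound $(CD^{-1+3\eta})^t$.

\medskip\noindent\textbf{Layers.} Start with all of $\A$. While the number $k$ of remaining alternatives is at least $40t$, remove the subset of them given by Lemma~\ref{lem:structure}. Call this subset a balanced or led \emph{layer} of \emph{scale} $k$. A layer of scale $k$ has at most $k$ members, and each scale is at most $3/4$ of the previous one. Fewer than $40t$ \emph{leftover} alternatives remain at the end.

\medskip\noindent\textbf{Reserving threats.} Given a sequence $a_1,\dots,a_t$ of distinct alternatives, we define sets $W_j$ and $Y_j$ in order, starting from $Y_0=\emptyset$. Call $a_j$ a \emph{collision} if $a_j\in Y_{j-1}$. Say that $a_j$ \emph{reserves} if it is not a collision, lies in a led layer of scale $k\ge m/D$, and has at least $D$ threats outside $Y_{j-1}$. In that case, let $W_j$ consist of the first $D$ such threats in a fixed order of $\A$. Otherwise let $W_j=\emptyset$. Put $Y_j=Y_{j-1}\cup W_j\cup\{a_j\}$, so that $|Y_j|\le2tD$.

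Let $S=\{a_1,\dots,a_t\}$, and call $W_j$ \emph{spoiled} if it meets $S$. A spoiled set contains a later term of the sequence, which is then a collision. The sets $W_j$ are disjoint, so there are at least as many collisions as spoiled sets.

\medskip\noindent\textbf{Bounding one set.} We factorise the probability that $S$ is dominant, as is done for majority voting in~\cite[Section 2]{bl}. Given the positions of the members of $S$, the alternatives $b\notin S$ independently lose to all of $S$, each with probability at most $\exp(-\max_{a\in S}T_{ba}(U_a))$. A maximum is at least half the average plus half of any one term. Each $b$ lies in at most one $W_j$, so
\[
\P(S\text{ is dominant})\le\prod_{j=1}^t\int\exp\Big(-G_{a_j}-\frac12\,\one_{W_j\text{ unspoiled}}\sum_{b\in W_j}T_{ba_j}\Big).
\]
Lemma~\ref{lem:single} bounds this by $C^t\prod_j\omega_j$, with the weights in Table~\ref{table}. Indeed, when $W_j$ is spoiled we use part (3) of that lemma in place of part (4). This loses a factor of at most $D$, which is paid for by the extra factor $D$ in the weight of a collision.

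\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
\textbf{Type of $a_j$} & \textbf{Weight $\omega_j$}\\\hline
Collision & $D(t/m)^{1-\eta}$\\\hline
Leftover & $(t/m)^{1-\eta}$\\\hline
Balanced layer of scale $k$ & $\min\{(t/k)^{3/2},\,t/m\}^{1-\eta}$\\\hline
Led layer of scale $k$, reserves & $(t/k)D^{-(1-\eta)}$\\\hline
Led layer of scale $k$, does not reserve & $(t/k)(k/m)^{1-\eta}$\\\hline
\end{tabular}
\caption{The weight $\omega_j$ depends only on $a_1,\dots,a_j$. The last four rows apply when $a_j$ is not a collision.}
\label{table}
\end{table}

\noindent\textbf{Summing the weights.} Fix $a_1,\dots,a_{j-1}$. We claim that the sum of $\omega_j$ over all choices of $a_j$ is at most $CtD^{-1+3\eta}$.
\begin{itemize}
\item Collisions and leftovers contribute at most $(2tD^2+40t)D^{-3(1-\eta)}\le42tD^{-1+3\eta}$.

\item A balanced layer of scale $k$ contributes at most $kD^{-3(1-\eta)}$, and also at most $t(t/k)^{(1-3\eta)/2}$. Use the first bound for $k\le tD^2$ and the second for $k>tD^2$. Both geometric sums are at most $CtD^{-1+3\eta}$.

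\item A led layer of scale $k<m/D$ contributes at most $t(k/m)^{1-\eta}$. These sum to at most $CtD^{-1+\eta}$.

\item There are at most $1+\log_{4/3}D\le CD^\eta$ led layers of scale $k\ge m/D$. In each, the alternatives that reserve contribute at most $tD^{-1+\eta}$. Let $J$ be the set of its other members outside $Y_{j-1}$. Each has fewer than $D$ threats in $J$. By Tur\'an's theorem, $J$ contains at least $|J|/(2D)$ alternatives of which none is a threat to another. Such a set is $\tau$-dictated, so $|J|\le2DK\le2m/D$. Each member of $J$ has weight $(t/m)(m/k)^\eta\le(t/m)D^\eta$, so $J$ contributes at most $2tD^{-1+\eta}$.
\end{itemize}
This proves the claim. Now sum over $a_t,a_{t-1},\dots,a_1$ in turn. Every set of size $t$ is counted $t!\ge(t/e)^t$ times, so
\[
\sum_{|S|=t}\P(S\text{ is dominant})\le\frac{(CtD^{-1+3\eta})^t}{t!}\le(CeD^{-1+3\eta})^t.\qedhere
\]
\end{proof}

This bound is of no use when $t$ is a substantial fraction of $m$. In that range we show that many short cycles cross any candidate for a dominant set. The following lemma is proved in Appendix~\ref{app}.

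\begin{lemma}\label{lem:cross}
For every $\lambda\in(0,1/2)$ there is $c_0=c_0(\delta,\tau,\lambda)>0$ with the following property. Let $\{a,b,b'\}$ be a triple that is not $\tau$-dictated. Let $\phi,\psi:[0,1]^N\to\{0,1\}$ be measurable, with $\lambda\le\int\phi\le1-\lambda$. Then, with probability at least $c_0$, the aggregate is intransitive on the triple and $\phi(U_a)\ne\psi(U_b)$.
\end{lemma}

\begin{proposition}\label{prop:middle}
Let $\gamma\in(0,1/2)$ and suppose that $K\le\gamma m/8$. The probability that there is a dominant set with size in $[\gamma m,(1-\gamma)m]$ is at most $Ce^{-cm}$, where $C$ and $c$ may also depend on $\gamma$.
\end{proposition}

\begin{proof}
We may assume that $m$ is large, and by a union bound we may fix the size $t$. Let $\ell(a)$ be the number of alternatives to which $a$ loses, with indifference counted as half a win and half a loss. Put
\[
h_a(u)=\E[\ell(a)\mid U_a=u],\qquad S^*=\{a:h_a(U_a)<t\}.
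\]
Whether $a\in S^*$ depends only on $U_a$. We show that a dominant set of size $t$ would have to be both close to $S^*$ and far from it.

\medskip\noindent\textbf{Dominant sets are close to $S^*$.} Fix $\zeta>0$. By Hoeffding's inequality, with probability at least $1-2me^{-2\zeta^2m}$ we have $|\ell(a)-h_a(U_a)|\le\zeta m$ for all $a$. Suppose that this holds and that $S$ is dominant of size $t$.

A member of $S\setminus S^*$ has $t-1-\ell(a)\le\zeta m$ wins within $S$. A member of $S^*\setminus S$ has $\ell(a)-t\le\zeta m$ losses within $\A\setminus S$. Among any $j$ alternatives, the average numbers of wins and of losses are both $(j-1)/2$. Therefore
\begin{equation}\label{eq:close}
|S\triangle S^*|\le4\zeta m+2.
\end{equation}

\noindent\textbf{Dominant sets are far from $S^*$.} A \emph{violation} is a pair $a\in S^*$, $b\notin S^*$ with $b\succeq a$. If $S$ is dominant, every violation meets $S\triangle S^*$. Put $\lambda=\min\{\gamma,\delta\}/4$. Call $a$ \emph{high} if $\P(a\in S^*)>1-\lambda$, \emph{low} if $\P(a\in S^*)<\lambda$, and \emph{mixed} otherwise.

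(1) Suppose that at least $\gamma m/4$ alternatives are mixed. Two distinct signed individuals disagree on a pair with probability at least $1/2$, so a pair is $\tau$-dictated by at most one of them. Hence a set of three or more alternatives is $\tau$-dictated whenever all its triples are. We can therefore greedily choose at least $\gamma m/24$ disjoint triples of mixed alternatives, none of them $\tau$-dictated.

An intransitive triple forms a cycle of weak preferences, so it contains a violation whenever $S^*$ splits it. By Lemma~\ref{lem:cross}, each chosen triple contains a violation with probability at least $c_0$. These events are independent.

(2) Suppose that at least $\gamma m/4$ alternatives are high and at least $\gamma m/4$ are low. Form at least $\gamma m/4$ disjoint pairs, each with one high and one low member. Each pair is independently a violation with probability at least $\delta-2\lambda\ge\delta/2$.

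(3) Otherwise, $S^*$ or its complement has expected size at most $3\gamma m/4$, whereas $t$ and $m-t$ are both at least $\gamma m$.

In each case, Hoeffding's inequality shows that, outside an event of probability at most $Ce^{-cm}$, every dominant set $S$ of size $t$ has $|S\triangle S^*|\ge c_1m$. The constant $c_1>0$ does not depend on $\zeta$. Taking $\zeta=c_1/8$ contradicts~\eqref{eq:close} for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\gamma\in(0,1/2)$, depending only on $\delta,\tau,\eta$, such that $q_t\le1/2$ whenever $t\le\gamma m$ and $K\le\gamma m$. If $K>\gamma m/8$, the theorem holds by enlarging $C$, so assume otherwise.

Since $q_t\le tq_1$, Proposition~\ref{prop:small} shows that a dominant set of size at most $\gamma m$ exists with probability at most $q_1\sum_{t\ge1}t2^{1-t}=4q_1$. Reversing every aggregate preserves our hypotheses and $K$, and replaces dominant sets by their complements. So the same bound covers sizes at least $(1-\gamma)m$. Proposition~\ref{prop:middle} covers the remaining sizes.

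Comparisons on disjoint pairs are independent, so the aggregate has no strict comparison with probability at most $(1-\delta)^{\lfloor m/2\rfloor}$. Lemma~\ref{lem:camion} now gives $p(w)\le8q_1+Ce^{-cm}$. This proves the theorem with $3\eta$ in place of $\eta$, which suffices because $\eta$ can be arbitrarily small.
\end{proof}

\begin{corollary}\label{cor:inverse}
Let $\delta,\tau,\eta\in(0,1)$. There are $C,c>0$, depending only on these parameters, such that the following hold whenever $w$ satisfies IIA and $\delta$-Non-Imposition.
\begin{enumerate}
\item[(1)] If $p(w)\ge p>0$ and $m\ge Cp^{-3-\eta}$, then some set of at least $cp^{2+\eta}m$ alternatives is $\tau$-dictated.
\item[(2)] If $N\ge2$ and $w$ is invariant under permutations of the individuals, then $p(w)\le Cm^{-1/3+\eta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:main} with exponent $3/(3+\eta)$ and rearrange. For (2), a pair that is $1/8$-dictated by one signed individual would, by symmetry, also be $1/8$-dictated by another. This is impossible, so $K_{1/8}(w)=1$.
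\end{proof}

Part (1) and Note~\ref{note:fixed} prove Formulation~\ref{form}. For bounded $m$, that statement holds because a single alternative is a dictated set.

\subsection{Further Insights into Total Preference Cycles}

We first show that neither exponent in Theorem~\ref{thm:main} can be increased. This is so even for monotone rules on three individuals, and even if we count only Condorcet winners.

\begin{proposition}\label{prop:sharp}
Let $\tau<1/4$, and let $m\ge3$ and $1\le K\le m$ be integers. There is a social welfare function $w$ on three individuals that satisfies IIA and Unanimity, has $K_\tau(w)\le K$, and has a Condorcet winner with probability at least $\frac1{128}\max\{m^{-1/3},\sqrt{K/m}\}$.
\end{proposition}

\begin{proof}
Suppose first that $K\le m^{1/3}$, so the maximum is $m^{-1/3}$. Fix a set $B$ of $\lceil m^{2/3}\rceil$ alternatives. Use majority voting within $B$ and within its complement. For $a\in B$ and $b\notin B$, let $b\succ a$ if all three individuals prefer $b$, and let $a\succ b$ otherwise. On every pair the aggregate differs from every signed individual with probability at least $1/4$, so $K_\tau(w)=1$.

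Condition on a position $U_a\in[0,m^{-1/3}/4]^3$, where $a\in B$. The expected number of alternatives beating $a$ is at most $3|B|m^{-2/3}/16+1/64<1/2$. So $a$ is a Condorcet winner with probability at least $1/(128m)$. These events are disjoint, and summing over $B$ gives the bound.

Now suppose that $K>m^{1/3}$. Put $D=\lfloor\sqrt{m/K}\rfloor$, so that $1\le D\le K$ and $m/4\le KD^2\le m$. Let $B$ consist of $K$ disjoint blocks of $D$ alternatives. Individual 2 decides comparisons within a block, and individual 1 decides those between blocks. For $a\in B$ and $b\notin B$, let $b\succ a$ if individuals 1 and 2 both prefer $b$, and let $a\succ b$ otherwise. Use majority voting outside $B$. A $\tau$-dictated set of two or more alternatives lies in $B$, and either lies in one block or meets each block at most once. Hence $K_\tau(w)\le K$.

Condition on a position with $U_{a,1}\le1/(8KD)$ and $U_{a,2}\le1/(8D)$, where $a\in B$. The expected number of alternatives beating $a$ is at most $1/8+1/8+m/(64KD^2)<1/2$. Summing over $B$, a Condorcet winner exists with probability at least $KD/(128KD^2)\ge\sqrt{K/m}/128$.
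\end{proof}

A large dictated set is necessary for avoiding total preference cycles with non-negligible probability. For fixed $N$, we can refine this to a condition that is also sufficient.

\begin{definition}
Individual $i$ is \term{decisive for $a$ over $b$} if $a\succ b$ at every strict profile where $i$ ranks $a$ above $b$. An alternative $a$ is \term{$D$-captured} if one of the following holds.
\begin{itemize}
\item Some individual is decisive for $a$ over $b$, for all but at most $D$ alternatives $b\ne a$.
\item Some individual is decisive for $b$ over $a$, for all but at most $D$ alternatives $b\ne a$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:iff}
Fix $N\ge2$. For each $m$, let $w_m$ be a social welfare function on $N$ individuals and $m$ alternatives that satisfies IIA and Unanimity. Under impartial culture, the following are equivalent as $m\to\infty$.
\begin{enumerate}
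\item[(1)] The aggregate is a total preference cycle with probability tending to one.
\item[(2)] The probability that there is a Condorcet winner or a Condorcet loser tends to zero.
\item[(3)] For every fixed $D$, the number of $D$-captured alternatives is $o(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A total preference cycle has no dominant set, so (1) implies (2).

Suppose that $i$ is decisive for $a$ over all but at most $D$ alternatives. Then $a$ is a Condorcet winner whenever $i$ ranks it first and everyone else ranks it above the exceptions. This has probability at least $m^{-1}(D+1)^{-(N-1)}$. Such events are disjoint for distinct $a$, and the same argument applies to losers. Hence (2) implies (3).

Now assume (3). Reversing all ballots and the aggregate preserves the hypotheses and complements dominant sets. As before, a strict comparison exists with probability tending to one. By Lemma~\ref{lem:camion}, it therefore suffices to show that the probability of a dominant set of size at most $m/2$ tends to zero.

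Fix $\alpha>0$ and take a maximal family of disjoint dictated sets, each of size at least $\alpha m$. There are at most $1/\alpha$ of them. Let $X$ be their union.

\medskip\noindent\textbf{Dominant sets that avoid $X$.} Order $X$ arbitrarily. Change $w_m$ on pairs inside $X$, so that the later alternative wins if it is unanimously preferred and the earlier one wins otherwise. The resulting function $w'$ satisfies IIA and Unanimity. No pair in $X$ is dictated under $w'$, so maximality gives $K(w')\le\alpha m+1$. A dominant set of $w_m$ that avoids $X$ is also dominant for $w'$. By Theorem~\ref{thm:main} with $\eta=1/2$ and Note~\ref{note:fixed}, one exists with probability at most $C_N\alpha^{1/4}+o(1)$.

\medskip\noindent\textbf{Dominant sets that meet $X$.} Let $B$ be a set in our family, dictated by individual 1, say. Let $a^*$ be this individual's favourite in $B$. Any dominant set meeting $B$ contains $a^*$, and so contains every alternative from which a chain of weak preferences leads to $a^*$.

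Fix $D$ and $0<\varepsilon<1/(6N)$. The alternative $a^*$ is uniform on $B$, and the last $N-1$ coordinates of its position are uniform. Hence, with probability at least $1-3N\varepsilon-o(1)$, it is not $D$-captured and its position $u$ satisfies
\[
u_1<1-\varepsilon,\qquad 2\varepsilon\le u_i\le1-\varepsilon\quad(i\ge2).
\]
Condition on such an $a^*$ and $u$. The other positions remain independent. They are uniform, except that for $b\in B$ the first coordinate is uniform on $(u_1,1)$.

For more than $D$ alternatives $b$ there is $x\in F_{ba^*}$ with $x_1=-1$. For each such $b$, with probability at least $\varepsilon^N$, we have $U_{b,1}>1-\varepsilon$ and every other $U_{b,i}$ lies within $\varepsilon$ of $u_i$, on the side prescribed by $x_i$. So, except with probability at most $(1-\varepsilon^N)^D$, there is an alternative
\[
b\succeq a^*\quad\text{with}\quad U_b\in(1-\varepsilon,1)\times(\varepsilon,1)^{N-1}.
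\]

With unconditional probability tending to one, $B$ also contains alternatives $b'$ and $b''$ with
\[
U_{b'}\in(1-2\varepsilon,1-\varepsilon)\times(0,\varepsilon)^{N-1},\qquad U_{b''}\in(1-3\varepsilon,1-2\varepsilon)^N,
\]
and more than $m/2$ alternatives $a$ have $U_a\in(0,1-3\varepsilon)^N$. For each of these,
\[
a\succ b''\succ b'\succ b\succeq a^*.
\]
The first and third comparisons follow from Unanimity, and the second from the dictatorship on $B$. On these events, every dominant set meeting $B$ has size greater than $m/2$.

Combining the two cases, the probability of a dominant set of size at most $m/2$ has limit superior at most
\[
C_N\alpha^{1/4}+\alpha^{-1}\big(3N\varepsilon+(1-\varepsilon^N)^D\big).
\]
Let $D\to\infty$, then $\varepsilon\to0$, and finally $\alpha\to0$.
\end{proof}

\section{Conclusion}

Under impartial culture with many alternatives, the total preference cycles identified in~\cite{lp} are the normal outcome of an IIA rule with probabilities of strict pairwise outcomes bounded away from zero. The only exceptions are rules that approximately follow or reverse one ballot on a positive fraction of the alternatives. Theorem~\ref{thm:main} quantifies this with optimal exponents, for electorates of every size. For a fixed electorate satisfying Unanimity, Theorem~\ref{thm:iff} identifies exactly when ranking information survives.

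Several questions remain. We do not know whether the loss $\eta$ in Theorem~\ref{thm:main} can be removed. Nor do we know whether conditions (1) and (2) of Theorem~\ref{thm:iff} remain equivalent under $\delta$-Non-Imposition when $N$ grows with $m$. Finally, our aggregates may contain indifference but our random ballots do not, and it would be interesting to treat random weak orders and other distributions of ballots.

\appendix
\section{Proofs and Supplementary Results}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:camion}}]
The alternatives from which a chain of weak preferences leads to a given alternative form either a dominant set or all of $\A$. So such chains join every ordered pair, and any strict comparison lies on a cycle. Take a longest cycle of distinct alternatives of the form $a_1\succeq\dots\succeq a_n\succ a_1$, and suppose that it omits some $b$.

Since $b$ cannot be inserted, $a_j\succeq b$ implies $a_{j+1}\succ b$ for $j<n$. If $a_1\succeq b$, then $a_2,\dots,a_n\succ b$. In that case $a_1\succ b$ as well, since otherwise $a_n\succ b\succeq a_1$ lengthens the cycle. If instead $b\succ a_1$, then $b\succ a_n$, since otherwise $a_n\succeq b\succ a_1$ lengthens the cycle. It follows that $b\succ a_j$ for all $j$.

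Thus every omitted alternative is strictly above or strictly below the whole cycle. Some are above, because the cycle is not dominant. Those above do not form a dominant set either, so $b\succeq b'$ for some $b$ below and some $b'$ above. Then $a_1\succ b\succeq b'\succ a_2$ lengthens the cycle, a contradiction.
\end{proof}

Below, $\KL$ denotes relative entropy, and $d(\beta\|\theta)$ is the relative entropy between Bernoulli laws with means $\beta$ and $\theta$. We use the chain rule, Pinsker's inequality, the bound $\KL\le\chi^2$ and the Gibbs inequality
\begin{equation}\label{eq:gibbs}
\E_\nu f\le\KL(\nu\|\nu')+\log\E_{\nu'}e^f.
\end{equation}
Building couplings one coordinate at a time is a method of Marton~\cite{marton}.

\begin{applemma}\label{lem:quantile}
Let $\Theta$ be an increasing $C^1$ diffeomorphism of $[0,1]$. Put $H=-\int_0^1\log\Theta'$, which is the relative entropy of the law with quantile function $\Theta$ with respect to the uniform law. For every $\kappa>0$ there is $C_\kappa$, independent of $\Theta$, such that
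\[
\int_0^1d(v\|\Theta(v))\,dv\le\frac H2,\qquad
\int_0^1\log\frac1{\Theta(1-\Theta)}\le(1+\kappa)H+C_\kappa.
\]
\end{applemma}

\begin{proof}
The function $L(v)=\log\frac{\Theta(v)}{1-\Theta(v)}-\log\frac v{1-v}$ is bounded, and
\[
\frac{v(1-v)\Theta'}{\Theta(1-\Theta)}=1+v(1-v)L'.
\]
Using $\log y\le y-1$ and then integrating by parts, we obtain
\[
H\ge\int_0^1\Big(\log\frac{v(1-v)}{\Theta(1-\Theta)}-v(1-v)L'\Big)dv
=\int_0^1\Big(\log\frac{v(1-v)}{\Theta(1-\Theta)}+(1-2v)L\Big)dv.
\]
The last integrand equals $2d(v\|\Theta(v))$. The second bound follows from~\eqref{eq:gibbs}, because $(\theta(1-\theta))^{-1/(1+\kappa)}$ is integrable on $(0,1)$.
\end{proof}

\begin{applemma}\label{lem:kernel}
Fix $\kappa\in(0,1)$. For $z\in[-1,1]$, put $\hat z=z\one_{|z|>\kappa/3}$, with positive and negative parts $\hat z^\pm$. There is a function $\beta(v,z)\in[0,1]$ such that $\int_0^1\beta(v,z)\,dv=(1+z)/2$ and, for all $v,\theta\in(0,1)$,
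\[
d(\beta(v,z)\|\theta)\le(1+\kappa)(1-|\hat z|)\,d(v\|\theta)+\hat z^+\log\frac1\theta+\hat z^-\log\frac1{1-\theta}+\frac{5z^2}\kappa.
\]
\end{applemma}

\begin{proof}
If $|z|>\kappa/3$, take $\beta=(1-|z|)v+z^+$. The inequality follows from the convexity of $d(\cdot\|\theta)$.

If $|z|\le\kappa/3$, take $\beta=v+3zv(1-v)$ and put $\beta'=v-(\beta-v)/\kappa$. Both lie in $[0,1]$. Since $\beta+\kappa\beta'=(1+\kappa)v$, we have the identity
\[
d(\beta\|\theta)+\kappa\,d(\beta'\|\theta)=(1+\kappa)\,d(v\|\theta)+d(\beta\|v)+\kappa\,d(\beta'\|v).
\]
By $\KL\le\chi^2$, the last two terms sum to at most $9(1+1/\kappa)z^2v(1-v)\le5z^2/\kappa$. In both cases $\beta$ has the required integral.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:moment}}]
The case $n=0$ is trivial. Otherwise~\eqref{eq:marginal} gives $s:=\sum_js_j\le2$. Put $\kappa=\eta/2$ and $R_j=\rho_j\mu$. For $\varepsilon>0$, let $Q$ be the probability measure on $[0,1]^n$ with density
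\[
I_\varepsilon^{-1}\prod_j(T\rho_j+\varepsilon)^{-s_j},
\]
where $I_\varepsilon$ is the normalising integral. By monotone convergence, it suffices to bound $I_\varepsilon$ uniformly in $\varepsilon$.

\medskip\noindent\textbf{A coupling in two directions.} Let $V=(V_1,\dots,V_n)$ be uniform on $[0,1]^n$. Generate $U\sim Q$ in the order $1,\dots,n$ by setting $U_i=\Theta_i(V_i)$. Here $\Theta_i$ is the quantile function of coordinate $i$ under $Q$, given the earlier coordinates. The density of $Q$ is continuous and positive, so Lemma~\ref{lem:quantile} applies to $\Theta_i$. With $H_i=-\E\int_0^1\log\Theta_i'$, the chain rule gives
\begin{equation}\label{eq:partition}
\log I_\varepsilon=-\sum_js_j\,\E\log(T\rho_j(U)+\varepsilon)-\sum_iH_i.
\end{equation}

For each $j$, generate $X^j\in\{\pm1\}^n$ in the opposite order $n,\dots,1$. Put
\[
Z_{ij}=\E_{R_j}[x_i\mid x_{>i}=X^j_{>i}],
\]
and, using fresh randomness, let $X^j_i=1$ with probability $\beta(V_i,Z_{ij})$. Since $V_i$ is independent of $X^j_{>i}$, Lemma~\ref{lem:kernel} shows that $X^j\sim R_j$.

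The function $\Theta_i$ depends only on $V_{<i}$, whereas $Z_{ij}$ depends only on $V_{>i}$ and the fresh randomness. Hence $\Theta_i$, $V_i$ and $Z_{ij}$ are independent. This is the reason for using opposite orders.

\medskip\noindent\textbf{The cost of the coupling.} Let $\nu^j_V$ be the law of $X^j$ given $V$, which is almost surely supported where $\rho_j>0$. Since $U$ is a function of $V$, \eqref{eq:gibbs} gives
\[
\log T\rho_j(U)\ge\E[\log\rho_j(X^j)\mid V]-\KL(\nu_V^j\|\mu_U).
\]
We have $\E\log\rho_j(X^j)=\KL(R_j\|\mu)\ge0$. Apply the chain rule to $\KL(\nu_V^j\|\mu_U)$ in the order $n,\dots,1$ and substitute in~\eqref{eq:partition}:
\begin{equation}\label{eq:cost}
\log I_\varepsilon\le\sum_i(\Gamma_i-H_i),\qquad
\Gamma_i:=\sum_js_j\,\E\,d\big(\beta(V_i,Z_{ij})\,\|\,\Theta_i(V_i)\big).
\end{equation}

\noindent\textbf{One coordinate.} Fix $i$. Put $\alpha^\pm=\sum_js_j\E\hat Z_{ij}^\pm$, $\alpha=\max\{\alpha^+,\alpha^-\}$ and $\Delta_i=\sum_js_j\E Z_{ij}^2$. By independence and Lemmas~\ref{lem:quantile} and~\ref{lem:kernel},
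\begin{align*}
\Gamma_i&\le(1+\kappa)(s-\alpha^+-\alpha^-)\frac{H_i}2+\alpha\big((1+\kappa)H_i+C_\kappa\big)+\frac{5\Delta_i}\kappa\\
&=(1+\kappa)\,\frac{s+|\alpha^+-\alpha^-|}2\,H_i+C_\kappa\alpha+\frac{5\Delta_i}\kappa.
\end{align*}
Now $\E Z_{ij}=\E_{R_j}x_i$ and $|\hat Z_{ij}-Z_{ij}|\le\kappa/3$. So~\eqref{eq:marginal} gives
\[
\frac{s+|\alpha^+-\alpha^-|}2\le\max_\sigma\sum_js_j\rho_j[i,\sigma]+\frac{s\kappa}6\le1-\eta+\frac\kappa3.
\]
The coefficient of $H_i$ is therefore at most $(1+\eta/2)(1-5\eta/6)\le1$. Also $\alpha\le3\Delta_i/\kappa$, because $|\hat z|\le3z^2/\kappa$. Hence $\Gamma_i-H_i\le C'_\eta\Delta_i$ for a constant $C'_\eta$.

Finally, Pinsker's inequality and the chain rule give $\sum_i\E Z_{ij}^2\le2\KL(R_j\|\mu)\le2\log M$. By~\eqref{eq:cost}, $\log I_\varepsilon\le4C'_\eta\log M$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cross}}]
Let $\pi$ be the restriction of the profile to the triple. By IIA, intransitivity on the triple is an event $\mathcal E$ determined by $\pi$.

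\medskip\noindent\textbf{Step 1: $\mathcal E$ is not too unlikely.} Let $\delta'\le1$ be given by Theorem~\ref{thm:mossel} for $\varepsilon=\tau/4$, and suppose that $\P(\mathcal E)<\delta'$. Add one individual, whose ballot is used only to break ties in the aggregate. This turns every transitive aggregate into a strict order, so Theorem~\ref{thm:mossel} applies to the new rule.

By $\delta$-Non-Imposition, the new rule differs with probability at least $\delta/2>\varepsilon$ from any rule that is constant on a pair, and from the added ballot and its reverse. So it is $\varepsilon$-close to the ballot of an original signed individual. Given that the original aggregate differs from this ballot on a pair, the new rule does so with probability at least $1/2$. The triple is therefore $2\varepsilon$-dictated, a contradiction. Hence $\P(\mathcal E)\ge\delta'$.

\medskip\noindent\textbf{Step 2: conditioning on $U_a$ rarely destroys an event.} We claim that, for an absolute constant $C_0$ and every non-empty set $\Pi$ of values of $\pi$,
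\begin{equation}\label{eq:log}
\E\log\frac1{\P(\pi\in\Pi\mid U_a)}\le C_0\log\frac1{\P(\pi\in\Pi)}.
\end{equation}

Given $U_{a,i}=v$, individual $i$ has ranking $y$ of the triple with probability $P_v(y)$. This equals $(1-v)^2/2$, $v(1-v)$ or $v^2/2$ according as $a$ is first, second or third in $y$. Let $r_0$ be the uniform law on the six rankings. For any law $r$ on them, define
\[
P^r_v=\begin{cases}
P_v+2(r-r_0)\one_{[1/4,3/4]}(v)&\text{if }\|r-r_0\|_\infty\le1/64,\\
r&\text{otherwise.}
\end{cases}
\]
Since $P_v(y)\ge1/32$ for $v\in[1/4,3/4]$, each $P^r_v$ is a probability law. Moreover, $\int_0^1P^r_v\,dv=r$, and
\[
\int_0^1\KL(P^r_v\|P_v)\,dv\le C_1\|r-r_0\|_\infty^2\le C_0\KL(r\|r_0)
\]
for absolute constants $C_1$ and $C_0$. The first inequality follows from $\KL\le\chi^2$ in the first case, and from the integrability of $\log P_v(y)$ in the second. The second inequality is Pinsker's.

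Generate a profile $\pi'$ one individual at a time. Draw ranking $i$ from $P^r_{U_{a,i}}$, where $r$ is its conditional law under the uniform distribution on $\Pi$, given the rankings already drawn. Then $\pi'$ is uniform on $\Pi$. By the chain rule, the relative entropy of the law of $\pi'$ given $U_a$, with respect to that of $\pi$ given $U_a$, has mean at most $C_0\log(1/\P(\pi\in\Pi))$. The former law is supported on $\Pi$, so this relative entropy is at least $\log(1/\P(\pi\in\Pi\mid U_a))$. This proves~\eqref{eq:log}.

\medskip\noindent\textbf{Step 3: $\pi$ rarely determines $\phi(U_a)$.} Write $\phi$ for $\phi(U_a)$ and $\psi$ for $\psi(U_b)$. If $\P(\pi\in\Pi)\ge\delta'/4$, then~\eqref{eq:log} and Markov's inequality give $\P(\pi\in\Pi\mid U_a)\ge(\delta'/4)^{2C_0/\lambda}$ outside an event of probability at most $\lambda/2$. So, for $j=0,1$,
\[
\P(\pi\in\Pi,\ \phi=j)\ge c_2:=\frac\lambda2\Big(\frac{\delta'}4\Big)^{2C_0/\lambda}.
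\]
This fails for $\Pi=\{\pi:\P(\phi=j\mid\pi)<c_2\}$, so that set has probability less than $\delta'/4$. Hence $\Var(\phi\mid\pi)\ge c_2/2$ on a part of $\mathcal E$ of probability at least $\delta'/2$.

\medskip\noindent\textbf{Step 4: $U_b$ does not determine it either.} Condition on $\pi$. The pairs $(U_{a,i},U_{b,i})$ are then independent, and each consists of two distinct order statistics of three uniform variables. We recall the calculation of their maximal correlation (cf.~\cite{sm}).

If $X<Y$ are the order statistics of ranks $j<k$, then for $n\ge1$,
\[
\E[X^n\mid Y]=\alpha_nY^n,\qquad\E[(1-Y)^n\mid X]=\alpha'_n(1-X)^n,
\]
with $0\le\alpha_n\le j/k$ and $0\le\alpha'_n\le(4-k)/(4-j)$. The composition of the two conditional expectations, in either order, is self-adjoint and preserves the polynomials of degree at most $n$. So the orthogonal polynomials form a basis of eigenfunctions, with eigenvalues $\alpha_n\alpha'_n\le1/3$ for $n\ge1$. Products of these bases over the $N$ coordinates give
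\[
\Var\big(\E[\phi\mid U_b,\pi]\mid\pi\big)\le\tfrac13\Var(\phi\mid\pi).
\]
Consequently,
\[
\P(\phi\ne\psi\mid\pi)=\E[(\phi-\psi)^2\mid\pi]\ge\E[\Var(\phi\mid U_b,\pi)\mid\pi]\ge\tfrac23\Var(\phi\mid\pi).
\]
Together with Step 3, this proves the lemma with $c_0=\delta'c_2/6$.
\end{proof}

\end{document}
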